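# All or Nothing: Testability of Coordinate Contributions under Nuisance Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which differences between two multivariate distributions can be detected when a group of transformations of the non-target coordinates is declared a nuisance. Distributions have densities, transformations preserve null sets, and tests must hold their level in finite samples. For every such group, one invariant test is consistent against each alternative that any almost-everywhere continuous test can detect. Amenability is not needed. The conclusion extends to all measurable tests for three broad classes of groups. We then obtain two classifications. For a group of $C^1$ diffeomorphisms containing the coordinatewise increasing maps, each non-target coordinate is either retained through its ranks or lost completely. One map that mixes it with another coordinate is enough to lose it. For a group that can approximately carry any density to any other, with no smoothness assumption, at most the ranks of one scalar score are retained, on a line or a circle. In both classes, a kernel test is consistent against every detectable alternative and can be localized at a covariate profile.

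## 1 Introduction

Deciding whether a response coordinate contributes to a discrepancy between two populations requires a rule for which changes to ignore. An auditor comparing one subject score of two language models may wish to ignore a rescaling of the other scores. An analyst comparing two image encoders may wish to ignore a change of basis in the remaining features. The LTCC procedure (Anonymous, 2027) standardizes each coordinate by its probability integral transform (PIT), and so ignores increasing transformations of individual non-target coordinates. We ask how much more can be ignored, and what can still be detected afterwards.

There is reason to want more. Let $Y_1,Y_2$ be independent standard normal variables, independent of a correlated Gaussian pair $(Y_3,Y_4)$. Let the second population replace $Y_1$ by $Y_1+Y_2$. The difference of the two copulas is a nonzero signed measure in the first two coordinates times the copula of $(Y_3,Y_4)$. The LTCC null therefore fails for $Y_4$, although $Y_4$ is untouched and independent of both variables involved. A natural repair is a criterion that also ignores this shear.

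Any criterion of the form $\theta(P)=\theta(P')$ ignores a *group* of transformations, namely those that leave $\theta$ unchanged at every distribution. We therefore study the hypothesis that two populations differ by a member of a given group. Computing the group's invariants does not by itself show what is testable, because a valid test need not be invariant. The classical justification for invariant tests, the Hunt–Stein theorem, assumes amenability and can fail even for the general linear group.

We make three contributions, all for distributions with densities and tests with finite-sample level control.

1. **A characterization of detectable alternatives.** For every group of maps preserving null sets, whatever an almost-everywhere continuous test can detect is also detected, with enough data, by one invariant test. This holds for all measurable tests if the group contains the coordinatewise increasing maps, can approximately carry any density to any other, or consists of diffeomorphisms and has measurable maximal invariants (Theorem 3.1).
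2. **An all-or-nothing theorem.** For every group of $C^1$ diffeomorphisms containing the coordinatewise increasing maps, exactly the joint ranks of a subset of the non-target coordinates survive, up to signed permutations (Theorem 4.1). In the example, a criterion that ignores these maps and the shear cannot be tested against any change confined to the conditional law of $Y_1$.
3. **Uniqueness of the scalar PIT.** A group that can approximately carry any density to any other falls into one of five cases and retains at most one scalar score (Theorem 4.3). No continuity or connectedness is assumed. If the group contains the translations, the score depends on one linear projection.

### 1.1 Related Work

**Invariance and testability.** Lehmann & Romano (2005) and Bondar & Milnes (1981) review the Hunt–Stein theorem. It concerns maximin power at a fixed sample size, whereas we determine the set of detectable alternatives. General testability criteria go back to Kraft (1955), and particular impossibility results include Bahadur & Savage (1956) and Shah & Peters (2020). We use the familiar device of resampling from a large sample, as in Barber (2020). Our coupling criterion is related to the transformation coupling of Thorisson (1996) and the uniqueness theorem for graph limits of Borgs et al. (2010).

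**Copulas and multivariate ranks.** Rémillard & Scaillet (2009) and Baringhaus & Grübel (2025) test equality of copulas. Genest et al. (1995) show that ordinary copulas cannot link arbitrary multivariate marginals. Transport ranks (Hallin et al., 2021) and vector copulas (Fan & Henry, 2023) standardize a vector by a map that depends on its distribution. Our results limit the transformations that such a construction can ignore at all distributions simultaneously.

**Groups acting on finite samples.** Theorem 4.3 uses the classification of highly homogeneous permutation groups by Cameron (1976). Its closest precursor is Ackerman et al. (2017), who show that the same five structures are the only ones with a unique exchangeable law. Linman & Pinsker (2015) and Simon (2022) classify related reducts of generic linear orders. Theorem 4.1 uses a Lie-algebra version of the analysis of linear groups containing the diagonal matrices (Borevich, 1976), and shear constructions like those behind coupling flows (Teshima et al., 2020).

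## 2 The No-Contribution Hypothesis of a Nuisance Group

Write the response as $Y=(W,Z)\in\mathbb R^q\times\mathbb R^m$, with $q\ge0$ and $m\ge1$. Coordinate testing corresponds to $W=Y_j$ and $Z=Y_{-j}$. Let $\mathcal P$ be the set of laws of $Y$ with a Lebesgue density. Until Section 5, we observe independent samples of sizes $n_1,n_2$ from $P,P'\in\mathcal P$.

A *nuisance group* is a group $\Gamma$ of Borel bijections of $\mathbb R^m$ that preserve Lebesgue-null sets. Write $g(w,z)=(w,g(z))$, and let $gP$ be the image of $P$. The no-contribution hypothesis is

$$H_\Gamma:\quad P'=gP\ \text{ for some } g\in\Gamma. \tag{1}$$

A test is a Borel function $\varphi$ of the two samples with values in $[0,1]$. It is *valid* at level $\alpha\in(0,1)$ if $\mathbb E\varphi\le\alpha$ at $(P,gP)$ for all $P\in\mathcal P$ and $g\in\Gamma$. It *detects* a pair $(P,P')$ if $\mathbb E\varphi>\alpha$ there. A pair is *detectable* if some valid test detects it, at some level and some sample sizes.

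The group acts on $N$-tuples entrywise. Let $\mathcal I_N$ be the $\sigma$-field of *invariant events*: Borel sets $A\subset(\mathbb R^m)^N$ such that $A\triangle g^{-1}A$ is null for each $g\in\Gamma$. A test is *invariant* if applying separate elements of $\Gamma$ to the two samples leaves it unchanged almost everywhere.

**Definition 2.1.** A coupling of $(W,Z)\sim P$ and $(W',Z')\sim P'$ is a *$\Gamma$-coupling* if $W=W'$ almost surely and independent copies of the coupled pair satisfy

$$\mathbf 1_A(Z_1,\dots,Z_N)=\mathbf 1_A(Z'_1,\dots,Z'_N)\quad\text{almost surely}$$

for every $N$ and every $A\in\mathcal I_N$.

Under such a coupling, each finite sample looks to invariant events as if it had been transformed by a member of $\Gamma$. No single member has to work for the whole population.

Let $\mathcal M$ be the group of maps $z\mapsto(h_1(z_1),\dots,h_m(z_m))$, where each $h_a$ is an increasing $C^\infty$ diffeomorphism of $\mathbb R$. These are changes that LTCC ignores.

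Call $\Gamma$ *margin-transitive* if, for any two laws with densities on $\mathbb R^m$ and any $\varepsilon>0$, some $g\in\Gamma$ maps the first to within total variation distance $\varepsilon$ of the second. We use $\|\nu-\nu'\|_{\rm TV}=\sup_A|\nu(A)-\nu'(A)|$. The increasing triangular diffeomorphisms form an example, since they connect any two finite Gaussian mixtures and these mixtures are dense.

## 3 Characterization of Detectable Alternatives

To cover tests with no continuity, we use the following condition.

**Assumption 3.1.** At least one of the following holds.

- **(R1)** $\Gamma$ consists of $C^1$ diffeomorphisms. For each $N$ there is a real Borel function $M_N$, defined on a conull Borel subset of $(\mathbb R^m)^N$, that takes the same value at two tuples exactly when they lie in the same orbit.
- **(R2)** $\Gamma$ contains $\mathcal M$.
- **(R3)** $\Gamma$ is margin-transitive.

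In (R2) and (R3), the maps need only be measurable.

**Theorem 3.1.** *Let $\Gamma$ be a nuisance group and $P,P'\in\mathcal P$. The following conditions are equivalent:*

*(a) $P^N(B\times A)=P'^N(B\times A)$ for all $N$, all Borel $B\subset(\mathbb R^q)^N$ and all $A\in\mathcal I_N$;*

*(b) $P$ and $P'$ have a $\Gamma$-coupling.*

*Moreover:*

*(i) For each $\alpha$, there is a family of invariant tests, valid at all sample sizes, whose power tends to one as $\min(n_1,n_2)\to\infty$ at every pair for which (a) fails.*

*(ii) If (a) holds, no valid test that is continuous almost everywhere detects $(P,P')$.*

*(iii) If (a) holds and $\Gamma$ satisfies Assumption 3.1, no valid test detects $(P,P')$.*

The proof is in Appendix A. It avoids averaging over the group by building null distributions concentrated near a large sample from the coupling.

The form of hypothesis (1) matters. The ordinary hypothesis $P=P'$ on $\mathbb R^2$ is preserved when one diffeomorphism is applied to both samples. Tests invariant under that action are powerless, yet consistent two-sample tests exist.

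For an application, take all volume-preserving diffeomorphisms of $\mathbb R^m$, $m\ge2$. Call a tuple *tie-free* if no two of its entries agree in any coordinate. Shears $z_a\mapsto z_a+\psi(z_b)$ can move any tie-free tuple to any other while acting as a translation near each entry. Thus (R1) holds and all invariant events are null or conull. By Theorem 3.1, only changes in the law of $W$ are detectable.

## 4 Classification of Nuisance Groups

Each classification below produces a vector $V_P(Z)$ built from univariate PITs and a compact group $K$ of orthogonal matrices. Let $G_P$ be the law of $(W,V_P(Z))$ under $P$, and let $kG_P$ be the law of $(W,kV_P(Z))$. With $\mu$ the mean embedding of a fixed Gaussian kernel, define

$$\Delta(P,P')=\min_{k\in K}\big\|\mu(G_{P'})-\mu(kG_P)\big\|. \tag{2}$$

The kernel is characteristic, so $\Delta=0$ exactly when $G_{P'}=kG_P$ for some $k\in K$.

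### 4.1 Enlargements of the Coordinatewise Group

**Theorem 4.1.** *Let $\Gamma$ be a group of $C^1$ diffeomorphisms of $\mathbb R^m$ containing $\mathcal M$. Define*

$$S=\{a\in[m]:\ \text{for every } g\in\Gamma,\ \text{the component } g_a \text{ depends on only one coordinate}\}.$$

*(i) Each $g\in\Gamma$ satisfies $g_a(z)=h_a(z_{\sigma(a)})$ for $a\in S$, where $\sigma$ permutes $S$ and each $h_a$ is strictly monotone. The corresponding signed permutation matrices form a group $K$.*

*(ii) Let $V_P(z)=(2F_a(z_a)-1)_{a\in S}$, where $F_a$ is the CDF of $Z_a$ under $P$. A pair $(P,P')$ is detectable if and only if $\Delta(P,P')>0$.*

**Corollary 4.2.** *Let $g_0$ be a $C^1$ diffeomorphism whose $a$th component is not a function of a single coordinate. Let $\theta$ be any function on $\mathcal P$ that is invariant under $\mathcal M$ and $g_0$. Every test of $\theta(P)=\theta(P')$ with level $\alpha$ over $\mathcal P$ has power at most $\alpha$ whenever $(W,Z_{-a})$ has the same law under $P$ and $P'$.*

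Indeed, such a test is valid for the group generated by $\mathcal M$ and $g_0$, and for this group $a\notin S$.

The map $g_0$ may be arbitrarily close to the identity and equal to it outside a tiny ball. The undetectable change may be from independence of $Z_a$ and $W$ to nearly perfect dependence. Among the groups in Theorem 4.1, the largest one retaining every coordinate consists of the coordinatewise maps and their permutations. For increasing triangular maps, only $Z_1$ survives.

### 4.2 Margin-Transitive Groups

One might abandon the coordinatewise maps and seek a different group that absorbs every change in the law of $Z$. Identify $[0,1)$ with the circle $\mathbb T=\mathbb R/\mathbb Z$, and consider four groups acting on it. The *$K$-pattern* of a tuple of distinct points is its rank vector modulo the operations in the last column.

| Case | $K$ | Operations on ranks |
|---|---|---|
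| 1 | identity | none |
| 2 | identity and $u\mapsto-u$ | reversal |
| 3 | rotations | cyclic shifts |
| 4 | rotations and reflections | cyclic shifts and reversal |

We also regard $K$ as a subgroup of $O(2)$. Let $\gamma$ be the standard Gaussian law on $\mathbb R^m$.

**Theorem 4.3.** *Let $\Gamma$ be a margin-transitive nuisance group. One of the following holds.*

*(i) Every invariant event is null or conull. In this case set $V_P=0$ and take $K$ trivial.*

*(ii) There are a Borel score $s:\mathbb R^m\to[0,1)$, uniform under $\gamma$, and a group $K$ in the table with the following property. For every $N$, up to null sets, $\mathcal I_N$ consists of the events determined by the $K$-pattern of $(s(z_1),\dots,s(z_N))$. Each $g\in\Gamma$ satisfies $s\circ g=\bar g\circ s$ almost everywhere for a homeomorphism $\bar g$ of $\mathbb T$. In this case set*

$$V_P(z)=\big(\cos 2\pi F(s(z)),\ \sin 2\pi F(s(z))\big),$$

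*where $F$ is the CDF of $s(Z)$ under $P$.*

*In either case, $(P,P')$ is detectable if and only if $\Delta(P,P')>0$.*

**Corollary 4.4.** *Let $\Gamma$ be margin-transitive and $q\ge1$.*

*(i) Every pair with $W$ independent of $Z$ under $P$ but not under $P'$ is detectable if and only if Theorem 4.3(ii) holds with $s$ injective off a null set.*

*(ii) If $\Gamma$ contains the translations and Theorem 4.3(ii) holds, then $s$ is almost everywhere a function of one linear projection of $z$. Hence, for $m\ge2$, a margin-transitive group containing the translations leaves some pair in (i) undetectable.*

Thus a margin-transitive group that keeps every onset of dependence detectable is, after a measurable relabeling, a group of homeomorphisms of a circle. Its standardization is the scalar PIT. Proofs are in Appendices B and C.

## 5 Testing the Localized Hypothesis

Now observe $n$ independent copies of $(X,Y)$ from each population, with $X\in\mathbb R^d$ and conditional laws $P_x,P'_x\in\mathcal P$. The localized null is $P'_{x_0}=gP_{x_0}$ for some $g\in\Gamma$.

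**Assumption 5.1.** There are known constants $c,L,\beta>0$ such that $\mathbb P(|X-x_0|\le h)\ge ch^d$ for $0<h\le1$ and $\|P_x-P_{x_0}\|_{\rm TV}\le L|x-x_0|^\beta$ for all $x$. The same conditions hold in the second population.

Set $h=n^{-1/(2\beta+d)}$ and $r_n=h^\beta$. In each population, retain the observations with $|X-x_0|\le h$. Estimate $G_{P_{x_0}}$ and $G_{P'_{x_0}}$ by empirical laws, using empirical CDFs in $V$ and a point mass at the origin if the window is empty. Let $\widehat\Delta$ be the resulting value of (2). Direct sampling is the case $d=0$, where $r_n=n^{-1/2}$.

**Theorem 5.1.** *Let $\Gamma$ be as in Theorem 4.1 or 4.3. There is a constant $C$, depending only on $c,L,m$ and the kernel, for which the following hold under Assumption 5.1.*

*(i) The test that rejects when $\widehat\Delta>Cr_n/\alpha$ has level $\alpha$ for every $n$. Its power is at least $1-\alpha$ whenever $\Delta(P_{x_0},P'_{x_0})\ge2Cr_n/\alpha$.*

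*(ii) If $P_x\equiv P$, $P'_x\equiv P'$ and $\Delta(P,P')=0$, every test with level $\alpha$ over this model has power at most $\alpha$.*

## 6 Conclusion

The coordinatewise PIT is close to the limit of what a coordinate test can ignore. Adding one smooth mixing map to its nuisance group removes a whole coordinate. A group that absorbs all changes in the law of the non-target vector retains at most one scalar score. These restrictions apply to every valid test, whether or not it is invariant.

Theorem 3.1 does not compare power at equal sample sizes. We have also not determined whether its part (iii) holds without Assumption 3.1. Criteria whose ignored changes depend on the population, such as vector copulas, are constrained only through the transformations that they ignore at every population.

## A Proof of Theorem 3.1

For each $N$, fix a countable family $\mathcal A_N\subset\mathcal I_N$ that is dense for the pseudometric $\gamma^N(A\triangle A')$. Such a family exists by separability of $L^1(\gamma^N)$. It also approximates every invariant event under any law with a density.

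### A.1 The Invariant Test

Enumerate as $C_1,C_2,\dots$ all sets $B\times A$ with $A\in\mathcal A_N$ for some $N$ and $B$ a rational box in $(\mathbb R^q)^N$. Let $N_k$ be the tuple length of $C_k$. Under $H_\Gamma$, each $C_k$ has the same probability in both populations. If (a) fails, some $C_k$ does not, by approximation and the $\pi$–$\lambda$ theorem.

Put $n=\min(n_1,n_2)$. For each $k$ with $\max(k,N_k)\le n$, form $b_k=\lfloor n/N_k\rfloor$ disjoint blocks of length $N_k$ in each sample. Reject if, for some such $k$, the two block frequencies of $C_k$ differ by more than

$$\{2\log(2^{k+1}/\alpha)/b_k\}^{1/2}.$$

The test is invariant. Hoeffding's inequality bounds its null rejection probability by $\sum_k\alpha2^{-k}=\alpha$, and the law of large numbers gives consistency. This proves (i).

### A.2 Equivalence of (a) and (b)

Clearly (b) implies (a). Assume (a), and encode the indicators of the sets in $\mathcal A_N$ by one real Borel function $J_N$. Then $(W_{1:N},J_N(Z_{1:N}))$ has the same law under $P^N$ and $P'^N$. Gluing along this variable gives a coupling of $P^N$ and $P'^N$ under which the $W$-tuples coincide and each invariant event has the same indicator almost surely.

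The class $\mathcal I_N$ is stable under permutations of the indices. We may therefore permute the pairs uniformly at random and make the coupling exchangeable. It also contains all cylinders over $\mathcal I_k$, $k\le N$. Hence the first $k$ pairs agree on each event in $\mathcal I_k$.

The first $k$ pairs have fixed marginals $P^k$ and $P'^k$, so their laws are tight. A diagonal subsequence converges to an infinite exchangeable sequence of pairs, with marginals $P^\infty$ and $P'^\infty$ and with $W_i=W_i'$.

For $A\in\mathcal I_k$, the identity

$$\mathbb E\,|\mathbf 1_A(Z_{1:k})-\mathbf 1_A(Z'_{1:k})|=0$$

passes to the limit. To see this, approximate $\mathbf 1_A$ by a bounded continuous function in $L^1$ of both marginals. The approximation error is uniform over all couplings.

By de Finetti's theorem, the limit is a mixture of laws $\Lambda^\infty$. By the law of large numbers, almost every $\Lambda$ has marginals $P$ and $P'$. Almost every $\Lambda$ also satisfies $W=W'$ and the countably many identities for $A\in\bigcup_k\mathcal A_k$. By approximation, any such $\Lambda$ is a $\Gamma$-coupling. ∎

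### A.3 Two Lemmas

For a Borel set $O\subset(\mathbb R^m)^N$, let $H(O)$ be the essential union of the sets $g^{-1}O$, $g\in\Gamma$. This is a countable union of such sets that contains each of them up to a null set. Consequently, $H(O)\in\mathcal I_N$.

A *cell* is the set of tie-free tuples with prescribed ranks in each coordinate. We use the following elementary fact.

**(F)** Suppose that two products of closed cubes, $\prod_iD_i$ and $\prod_iB_i$, lie in the same cell. Then some element of $\mathcal M$ maps each $D_i$ affinely onto $B_i$.

Indeed, in each coordinate the two families of projections are disjoint intervals in the same order.

For a permutation $\sigma$, write $z_\sigma=(z_{\sigma(1)},\dots,z_{\sigma(N)})$.

**Lemma A.1.** *Under (R2) or (R3), $\mathcal I_N$ is generated up to null sets by finitely many atoms, called types. Under (R2), each type is a union of cells up to a null set. Under (R3), permutations of the indices act transitively on the types.*

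*Proof.* Under (R2), fact (F) shows that an invariant event fills the same fraction of any two products of cubes in one cell. By the Lebesgue density theorem, it is null or conull in that cell.

Under (R3), let $A\in\mathcal I_N$. Invariance and approximation give $\nu^N(A)=\gamma^N(A)$ for every law $\nu$ with a density. Following the completeness argument of Halmos (1946), apply this to mixtures of $\nu_1,\dots,\nu_N$. By homogeneity,

$$\Big(\sum_it_i\nu_i\Big)^N(A)=\gamma^N(A)\Big(\sum_it_i\Big)^N,\qquad t_i>0.$$

Compare the coefficients of $t_1\cdots t_N$. Since the $\nu_i$ are arbitrary,

$$\sum_\sigma\mathbf 1_A(z_\sigma)=N!\,\gamma^N(A)\quad\text{almost everywhere}.$$

Thus every non-null invariant event has probability at least $1/N!$, and its permuted copies cover almost every tuple. Both remaining claims follow. ∎

The next lemma moves a product measure into an arbitrary non-null part of its type while controlling its initial density.

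**Lemma A.2.** *Assume (R2) or (R3). Put $\kappa=2N^2$ and fix $0<\varepsilon<\kappa^{-N}/2$. Let $z$ be a tie-free density point of a type $\tau$. Let $u_i$ be uniform on the cube $D_i$ of half-width $r$ centered at $z_i$.*

*For all sufficiently small $r$ and every non-null Borel set $O\subset\tau$, there are $g\in\Gamma$ and probability measures $\nu_i\le\kappa u_i$ such that*

$$(\nu_1\otimes\cdots\otimes\nu_N)(g^{-1}O)\ge1-\kappa^N\varepsilon.$$

*Proof.* Take $r$ so small that $\prod_iD_i$ lies in one cell and $\tau$ fills at least a fraction $1-\varepsilon$ of it. Since $\tau$ is an atom, $H(O)=\tau$ up to a null set. Hence almost every point of $\tau$ is a density point of some $g^{-1}O$.

*Case (R2).* Choose such a point $x$ in the cell of $z$, with corresponding element $g_0$. Choose small cubes $B_i$ about $x_i$ whose product lies in this cell and is filled to a fraction $1-\varepsilon$ by $g_0^{-1}O$. Compose $g_0$ with the map supplied by (F), and take $\nu_i=u_i$.

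*Case (R3).* Almost every tuple $x$ has distinct entries and satisfies the following for every permutation $\sigma$. Either $x_\sigma$ is a density point of $\tau^c$, or it is a density point of $g_\sigma^{-1}O$ for some $g_\sigma\in\Gamma$. Fix such an $x$. Choose disjoint equal cubes $B_k$ about $x_k$, so small that the relevant set fills at least a fraction $1-\varepsilon$ of $\prod_iB_{\sigma(i)}$ for every $\sigma$.

Let $v_k$ be uniform on $B_k$, and put $\bar u=N^{-1}\sum_iu_i$ and $\bar v=N^{-1}\sum_kv_k$. By (R3), some $f\in\Gamma$ satisfies $\|f\bar u-\bar v\|_{\rm TV}\le1/(4N)$. The minimum $\rho=\bar u\wedge f^{-1}\bar v$ of these two measures therefore has mass at least $1-1/(4N)$.

Let $\rho_{ik}$ be the restriction of $\rho$ to $D_i\cap f^{-1}B_k$, with mass $m_{ik}$. Then

$$\rho_{ik}\le u_i/N,\qquad f\rho_{ik}\le v_k/N,$$

and all row and column sums of $(m_{ik})$ are at most $1/N$.

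Join $i$ to $k$ when $m_{ik}\ge1/(2N^3)$. These edges carry total mass at least $1-3/(4N)$, so they cannot be covered by $N-1$ rows and columns. By König's theorem, they contain a perfect matching $\sigma$. Set $\nu_i=\rho_{i\sigma(i)}/m_{i\sigma(i)}$ and $\nu=\bigotimes_i\nu_i$. Then

$$\nu_i\le\kappa u_i,\qquad f\nu_i\le\kappa v_{\sigma(i)}.$$

The first inequality and invariance of $\tau$ give $(f\nu)(\tau)=\nu(\tau)\ge1-\kappa^N\varepsilon>1/2$. If $x_\sigma$ were a density point of $\tau^c$, the second inequality would give $(f\nu)(\tau)\le\kappa^N\varepsilon<1/2$. So $g_\sigma$ exists, and the second inequality shows that $g=g_\sigma\circ f$ has the required property. ∎

### A.4 Proof of Parts (ii) and (iii)

Let $\varphi$ be valid at level $\alpha$, and take $N\ge n_1+n_2$. For two $N$-tuples $y,y'$ of responses, let $T(y,y')$ be the average of

$$\varphi(y_{i_1},\dots,y_{i_{n_1}};\,y'_{k_1},\dots,y'_{k_{n_2}})$$

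over all choices of $n_1+n_2$ *distinct* indices. Abbreviate a summand as $\varphi(y_I,y'_J)$. Let $\pi_N$ be the probability that $n_1+n_2$ independent uniform draws from $[N]$ are distinct, so that $\pi_N\to1$.

For any $\lambda_1,\dots,\lambda_N\in\mathcal P$ and $g\in\Gamma$, apply validity to $P^*=N^{-1}\sum_i\lambda_i$ and $gP^*$. Discarding draws that repeat a mixture component gives

$$\int T(y,gy)\,d(\lambda_1\otimes\cdots\otimes\lambda_N)(y)\le\alpha/\pi_N. \tag{3}$$

Let $(Y_i,Y_i')_{i\le N}$ be independent draws from a $\Gamma$-coupling. Because the indices are distinct, each $(Y_I,Y'_J)$ has law $P^{n_1}\otimes P'^{n_2}$. Thus $\mathbb ET(Y,Y')$ is the power of $\varphi$. It suffices to prove

$$T(Y,Y')\le\alpha/\pi_N\quad\text{almost surely}, \tag{4}$$

and let $N\to\infty$. Almost surely, each $(Y_I,Y'_J)$ is a Lebesgue point of $\varphi$. Below, $y=(w,z)$ and $y'=(w,z')$ denote a realization outside the indicated null events.

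*Almost-everywhere continuous tests.* By (3) and differentiation over products of cubes, $T(\tilde y,g\tilde y)\le\alpha/\pi_N$ for almost every $\tilde y$, for each $g$.

Let $O,O'$ be rational open boxes in $(\mathbb R^m)^N$. Almost surely, $Z'\in O'$ implies $Z'\in H(O')$, and hence $Z\in H(O')$ by the coupling property. If $O\cap H(O')$ is null, then almost surely $Z$ does not belong to it. Therefore, almost surely, for all such boxes $O\ni Z$ and $O'\ni Z'$, some $O\cap g^{-1}O'$ is non-null.

It follows that $(y,y')$ is a limit of pairs $(\tilde y,g\tilde y)$, with varying $g$, at which $T\le\alpha/\pi_N$. Since $T$ is continuous at $(y,y')$ almost surely, (4) follows.

*Case (R1).* Preimages of intervals under $M_N$ are invariant events. The coupling therefore gives $M_N(z)=M_N(z')$, so $y'=gy$ for some $g$.

Let $\lambda_i$ be uniform on the cube of half-width $r$ about $y_i$. Since $g$ is a $C^1$ diffeomorphism, $g\lambda_i$ is supported within distance $O(r)$ of $y_i'$ and has density $O(r^{-q-m})$. By the Lebesgue point property, the left side of (3) tends to $T(y,y')$ as $r\to0$. This proves (4).

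*Cases (R2) and (R3).* Almost surely, $z$ and $z'$ are tie-free density points of the same type $\tau$. Let $E_i,D_i,D_i'$ be the cubes of half-width $r$ about $w_i,z_i,z_i'$, respectively. For $\zeta\in(\mathbb R^m)^N$, define

$$e(\zeta)=\operatorname{avg}_{I,J}\ \mathbb E\,\big|\varphi\big((\tilde w,\tilde z)_I,(\tilde w,\zeta)_J\big)-\varphi(y_I,y'_J)\big|,$$

where the $\tilde w_i$ and $\tilde z_i$ are independent and uniform on $E_i$ and $D_i$. We have $0\le e\le1$, and the average of $e$ over $\prod_iD_i'$ tends to zero as $r\to0$.

Fix $\varepsilon$ as in Lemma A.2. For small $r$, the set $O=\{\zeta\in\tau:e(\zeta)\le\varepsilon\}$ is non-null. Take $g$ and $\nu=\bigotimes_i\nu_i$ from that lemma, and put $\lambda_i={\rm Unif}(E_i)\otimes\nu_i$.

In each summand of $T$, the variables indexed by $I$ are independent of those indexed by $J$. Applying $\nu_i\le\kappa u_i$ only for $i\in I$ gives

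$$\Big|\int T(\tilde y,g\tilde y)\,d\bigotimes_i\lambda_i-T(y,y')\Big|\le\kappa^{n_1}\int e(g\tilde z)\,d\nu(\tilde z)\le\kappa^{n_1}(1+\kappa^N)\varepsilon.$$

Combine this with (3) and let $\varepsilon\to0$ to obtain (4). ∎

## B Proof of Theorem 4.1

*Step 1: the retained coordinates.* Let $a\in S$ and $g\in\Gamma$, and write $g_a(z)=h_a(z_b)$. Invertibility of $Dg$ makes $h_a'$ nowhere zero. For every $f\in\Gamma$, the function $(g\circ f)_a=h_a\circ f_b$ depends on one coordinate, and therefore so does $f_b$. Hence $b\in S$. Invertibility of $Dg$ also makes $a\mapsto b$ injective.

The signed permutations compose as the maps do, which proves (i). If $k$ corresponds to $g$, then $V_{gP}(gZ)=kV_P(Z)$ almost surely. Thus $\Delta=0$ under $H_\Gamma$.

*Step 2: Jacobians act on cells.* For tie-free tuples, write $z\approx z'$ if they lie in the same orbit. Tuples in the same cell are equivalent, because $\mathcal M\subset\Gamma$.

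The set $\{Dg(x):g\in\Gamma,\ x\in\mathbb R^m\}$ is a group, by the chain rule and the fact that $\Gamma$ contains the translations. Let $\mathcal L$ be its closure in $GL_m(\mathbb R)$. It contains the positive diagonal matrices.

We claim that $z\approx Lz$ whenever $L\in\mathcal L$ and both tuples are tie-free. Cells are open, so we may assume $L=Dg(x)$. The tuple $(x+\varepsilon z_i)_i$ is in the cell of $z$. Its image $(g(x)+\varepsilon Lz_i+o(\varepsilon))_i$ is in the cell of $Lz$ for small $\varepsilon>0$. This proves the claim.

*Step 3: a mixing map produces a shear.* Let $a\notin S$, and choose $g$ such that $g_a$ is not a function of one coordinate. Its gradient is continuous and nowhere zero. If the gradient always lay along a coordinate axis, connectedness would force the same axis everywhere. Hence, at some point, row $a$ of $A=Dg(x)$ has two nonzero entries $A_{ac}$ and $A_{ac'}$.

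The closed subgroup $\mathcal L$ is a Lie group. Its Lie algebra $\mathfrak l$ contains each diagonal matrix unit $E_{cc}$, and therefore each $AE_{cc}A^{-1}$. Row $a$ of the latter is $A_{ac}$ times row $c$ of $A^{-1}$. Rows $c$ and $c'$ of $A^{-1}$ are linearly independent, so they cannot both be supported on position $a$. Thus some $X\in\mathfrak l$ has $X_{ab}\ne0$ with $b\ne a$. Now

$$X'=-[E_{aa},[E_{bb},X]]=X_{ab}E_{ab}+X_{ba}E_{ba},\qquad X'+[E_{aa},X']=2X_{ab}E_{ab}.$$

Consequently, $E_{ab}\in\mathfrak l$ and $I\pm E_{ab}\in\mathcal L$.

*Step 4: a shear erases the coordinate.* View a tie-free tuple as an $N\times m$ array, with rows ordered so that column $b$ increases. Let $\zeta_1,\dots,\zeta_N$ be any distinct values. For large $R$, the sequences

$$v_i=Ri,\qquad u_i=\zeta_i-z_{ia}+Ri,\qquad \zeta_i+v_i$$

are strictly increasing.

Replace column $b$ by $u$ and apply $I+E_{ab}$, so that column $a$ becomes $\zeta+v$. Replace column $b$ by $v$ and apply $I-E_{ab}$, so that column $a$ becomes $\zeta$. Finally, restore column $b$. Each step preserves $\approx$. Hence every column outside $S$ can be changed freely.

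*Step 5: detectability.* Suppose that the $S$-ranks of two tie-free tuples $z,z'$ are related by $k\in K$. Choose $g$ inducing $k$, and perturb $z$ within its cell so that $gz$ is tie-free. Then $gz$ and $z'$ have the same $S$-ranks, and Step 4 gives $z\approx z'$.

An invariant event is a union of cells up to a null set, by Lemma A.1. If $g$ maps a point of one cell into another, it maps an open subset there. The event therefore contains both cells or neither.

If $G_{P'}=kG_P$, glue $P$ and $P'$ so that $(W',V_{P'}(Z'))=(W,kV_P(Z))$. Independent copies have $S$-ranks related by $k$, so the preceding two paragraphs show that this is a $\Gamma$-coupling. By Theorem 3.1(iii), the pair is undetectable.

If $\Delta>0$, the test in Appendix D with $d=0$ detects the pair for large $n$. ∎

## C Proofs for Margin-Transitive Groups

We use the following theorem of Cameron (1976), in the form recorded by Ackerman et al. (2017, Theorem 2.20).

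**Cameron's theorem.** *Suppose that the automorphism group of a countably infinite relational structure is transitive on $N$-element subsets for every $N$. Then either it is transitive on $N$-tuples of distinct elements for every $N$, or the following holds. There are a dense linear order on the domain and one of the four cases in Section 4.2 such that two tuples of distinct elements lie in the same orbit exactly when they have the same $K$-pattern.*

### C.1 Proof of Theorem 4.3

*Step 1: an extension property.* The preimage of an invariant event under a selection or reordering of entries is invariant. Thus the type of a tuple determines, almost everywhere, the types of all its reordered subtuples.

Let $\tau'$ be an $(N+1)$-type whose first $N$ entries have type $\tau$. The set

$$\{z:\ \gamma\{\zeta:(z,\zeta)\in\tau'\}>0\}$$

is invariant, by Fubini's theorem and preservation of null sets. It is non-null and contained in $\tau$ up to a null set. Since $\tau$ is an atom, the two sets coincide up to a null set.

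*Step 2: the countable structure.* Draw $Z_1,Z_2,\dots$ independently from $\gamma$. Give $\mathbb N$ one relation for each type, holding on the tuples of distinct indices whose observations have that type.

By Step 1, on an event of probability one, types are consistent under restriction and every tuple has an extension of every type that extends its own. A back-and-forth argument gives two conclusions on this event. Tuples of the same type lie in the same automorphism orbit, and any two realizations of the structure are isomorphic.

By Lemma A.1, any two $N$-element subsets can be ordered to have the same type. Cameron's theorem therefore applies. Its first alternative gives case (i).

Otherwise, fix one realization and its linear order. This gives a bijection $\Theta$ from $K$-patterns to types, for each tuple length. Transporting the order by isomorphisms, almost every realization has a linear order under which each tuple's type is $\Theta$ of its $K$-pattern. Call such an order *adapted*.

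*Step 3: the score.* Normalize an adapted order as follows.

- In case 1, leave it unchanged.
- In case 2, reverse it if necessary so that index 1 precedes index 2.
- In case 3, shift it cyclically so that index 1 is first.
- In case 4, make index 1 first and choose the direction in which index 2 precedes index 3.

The normalized order is adapted. For distinct $i,k\ge4$, whether $i$ precedes $k$ is a fixed function of the type of $(Z_1,Z_2,Z_3,Z_i,Z_k)$.

By Fubini's theorem, we may fix the first three observations so that this rule almost surely gives an adapted order on the remaining ones. We obtain a Borel relation $\prec$ on $\mathbb R^m$ that almost surely orders an independent sample in an adapted way. Define

$$s(z)=\gamma\{\zeta:\zeta\prec z\}.$$

By the law of large numbers, $s(Z_i)$ is the limiting fraction of observations preceding $Z_i$. By exchangeability, the rank of $Z_i$ in each finite sample containing it is uniform. Hence $s(Z_i)$ is uniform, and we may redefine $s$ on a null set to take values in $[0,1)$.

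Almost surely, $Z_i\prec Z_k$ implies $s(Z_i)\le s(Z_k)$, and the scores have no ties. So the two orders agree, and types are exactly the $K$-patterns of the scores.

*Step 4: the action on standardized scores.* Let $Z$ have a density and let $g\in\Gamma$. Let $U$ and $U'$ be the PITs of $s(Z)$ and $s(gZ)$. Both are uniform. Since $g$ preserves types, independent copies $(U_i)$ and $(U_i')$ have the same $K$-patterns almost surely.

Apply the normalization of Step 3 to both sequences. It gives $k_1,k_2\in K$, depending only on the first three pairs, such that $(k_1U_i)_{i\ge4}$ and $(k_2U_i')_{i\ge4}$ have the same order. Conditionally on those three pairs, each of these sequences is independent and uniform. Comparing limiting fractions of predecessors yields $k_1U_i=k_2U_i'$.

Fixing the first three pairs, we conclude that $U'=kU$ almost surely for a deterministic $k\in K$. Hence $\Delta=0$ under $H_\Gamma$. This is also immediate in case (i).

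Now take $Z\sim\gamma$. The CDF $F_g$ of $s(gZ)$ is continuous and strictly increasing on $[0,1]$, because $g\gamma$ and $\gamma$ have the same null sets. Thus $s\circ g=\bar g\circ s$ almost everywhere, where $\bar g=F_g^{-1}\circ k$ is a homeomorphism of $\mathbb T$.

*Step 5: detectability.* If $G_{P'}=kG_P$, glue the laws so that $(W',V_{P'}(Z'))=(W,kV_P(Z))$. Independent copies have the same types, so this is a $\Gamma$-coupling. Theorem 3.1(iii) shows that the pair is undetectable. If $\Delta>0$, Appendix D with $d=0$ supplies a detecting test. ∎

### C.2 Proof of Corollary 4.4

*Part (i).* If $s$ is injective off a null set, then $V_{P'}$ is injective off a $P'$-null set. Dependence of $W$ and $Z$ under $P'$ therefore makes $G_{P'}$ a non-product law. Independence under $P$ makes every $kG_P$ a product. Hence $\Delta>0$.

Otherwise, taking $s$ constant in case (i) of Theorem 4.3, the score does not generate the Borel sets up to null sets. For some Borel set $A$, the function $f=\mathbf 1_A-\mathbb E_\gamma(\mathbf 1_A\mid s)$ is not almost everywhere zero.

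Let $P$ be standard Gaussian, and let $P'$ have density $1+\operatorname{sign}(w_1)f(z)$ relative to $P$. Then $W$ and $Z$ are dependent under $P'$, but $(W,s(Z))$ has the same law in both populations. The pair is undetectable.

*Part (ii).* Let $\bar t$ be the circle homeomorphism induced by translation by $t$. The induced maps are unique, so they define an action of $\mathbb R^m$ on $\mathbb T$.

As $t\to0$, we have $s(\cdot+t)\to s$ in $\gamma$-measure. Thus $\bar t$ converges to the identity in measure. Circle homeomorphisms converging in measure to the identity converge uniformly, so the action is continuous.

Every invariant Borel subset of $\mathbb T$ has measure zero or one, since its preimage under $s$ is invariant under each translation up to a null set. The fixed points therefore form a null set. Otherwise they could be split into two invariant sets of positive measure.

Every other orbit is connected and nondegenerate, hence has an interior point, and hence is open. So one orbit has full measure. Its points share a closed stabilizer $H$, and $\mathbb R^m/H$ injects continuously into $\mathbb T$. This quotient has dimension at most one, so $H$ contains a hyperplane $\vartheta^\perp$.

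For each $t\in\vartheta^\perp$, we have $s(z+t)=s(z)$ almost everywhere. By Fubini's theorem, $s$ is almost everywhere a function of $\vartheta^\top z$. ∎

## D Proof of Theorem 5.1

Let $\bar P$ be the law of $Y$ given $|X-x_0|\le h$. Assumption 5.1 gives $\|\bar P-P_{x_0}\|_{\rm TV}\le Lr_n$.

The Gaussian feature map has norm one and is Lipschitz. The vector $V_P$ is a Lipschitz function of at most $m$ univariate CDFs, evaluated at fixed scores. Each CDF changes uniformly by at most the total variation distance. Hence

$$\|\mu(G_{\bar P})-\mu(G_{P_{x_0}})\|\le C_1r_n.$$

Conditionally on the window count $M\ge1$, the retained responses are independent with law $\bar P$. By the Dvoretzky–Kiefer–Wolfowitz inequality, replacing the empirical CDFs by those of $\bar P$ changes the estimated embedding by at most $C_2M^{-1/2}$ in expectation. The resulting average of independent feature vectors has expected error at most $M^{-1/2}$. If $M=0$, the error is at most two.

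The count is binomial with mean at least $cnh^d=cr_n^{-2}$, so $\mathbb E(1+M)^{-1/2}\le r_n/\sqrt c$. The expected embedding error is therefore $O(r_n)$ in each population.

The kernel is invariant under $K$, so $K$ acts isometrically on the embeddings. It follows that

$$\mathbb E\,\big|\widehat\Delta-\Delta(P_{x_0},P'_{x_0})\big|\le Cr_n.$$

Under the null, $\Delta=0$ by Step 1 of Appendix B or Step 4 of Appendix C.1. Markov's inequality now proves both claims in (i).

For (ii), fix the two covariate laws and average the test over the covariates. Pairs $(P^*,gP^*)$ that do not depend on $x$ satisfy Assumption 5.1, so the averaged test is valid for $H_\Gamma$. Theorem 4.1 or 4.3 bounds its power at $(P,P')$ by $\alpha$. ∎
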